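# Conditions LMI nécessaires et suffisantes de performance H∞ globale pour des descripteurs flous T-S interconnectés à fonctions d'appartenance asymptotiquement périodiques

Claude

*Autonomous unpublished manuscript*

# Necessary and sufficient LMI conditions for global H∞ performance of interconnected Takagi-Sugeno descriptors with asymptotically periodic membership functions

**Résumé :**

On considère un réseau de descripteurs de Takagi-Sugeno bouclé par des lois décentralisées données. Les matrices du membre de gauche sont inversibles, la perturbation agit sur toutes les équations d'état et les fonctions d'appartenance sont asymptotiquement périodiques ou constantes en chaque variable d'état. Le gain $L_2$ du système non linéaire, sur tout l'espace d'état, est alors la limite d'une suite explicite de problèmes LMI. Pour la seule stabilité exponentielle globale, aucune suite calculable de conditions suffisantes n'est exacte sur cette classe.

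**Mots-clés :**

Takagi-Sugeno, Descripteurs, Commande décentralisée, LMI, Théorème réciproque, Homogénéisation.

**Abstract:**

We consider a network of Takagi-Sugeno descriptors under given decentralized control laws. The left-hand matrices are invertible, the disturbance enters every state equation, and the membership functions are asymptotically periodic or constant in each state variable. This covers trigonometric, triangular, Gaussian and sigmoidal memberships. We prove that the $L_2$ gain of the nonlinear closed loop, on the whole state space, is the limit of an explicit sequence of Linear Matrix Inequality problems. No bound on membership derivatives is needed. For computable data, the inverse of this gain is computable, as is a nearly optimal non-PDC law within given gain bounds. In contrast, no computable sequence of sufficient conditions is exact for global exponential stability alone in the same class.

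## 1 Introduction

A Takagi-Sugeno (T-S) model blends linear models through membership functions of the state [2]. Quadratic Lyapunov functions give global but conservative conditions for such models, in the form of Linear Matrix Inequalities (LMIs). Fuzzy Lyapunov functions relax these conditions at the price of bounds on the time derivatives of the memberships [3]. Jabri, Guelton, Manamanni and Abdelkrim [1] apply this technique to the decentralized $H_\infty$ control of interconnected descriptors, and point out that the bounds are hard to obtain. The difficulty can be avoided by working locally [4], or with line-integral [5], piecewise quadratic [6] or membership-augmented [7] Lyapunov functions. All these conditions are only sufficient. Exact results are known in two situations. On bounded regions, Taylor expansions describe the nonlinearities to any accuracy [8], and smooth exponentially stable systems have polynomial Lyapunov functions [9]. For homogeneous polynomial systems, rational Lyapunov functions give an exact global test [10]. Polynomial Lyapunov functions need not exist globally [11][12], and general converse theorems give smooth storage functions with no finite description [13]. To our knowledge, no exact global LMI test is available for T-S models with prescribed membership functions.

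This paper gives such a test for the $H_\infty$ criterion of [1] (Theorem 1). It assumes fixed gains, invertible left-hand matrices, an unrestricted additive disturbance, and memberships that are asymptotically periodic or constant. For computable data, it leads to a terminating design procedure over bounded gains (Corollary 1). Two further results explain the form of the test. With periodic memberships, a global fuzzy storage function is necessarily quadratic (Proposition 1). If the $H_\infty$ criterion is dropped, no exact test of this kind exists (Theorem 2). The problem is stated first, the results are then proved, and an example closes the paper.

The proof borrows the required supply of dissipativity theory [14], the correctors of periodic homogenization [15][16], and the use of one Hamiltonian per stratum [17]; see also [18]. The coordinates used at infinity come from the many-body compactification [19]. The new step is Lemma 1, which replaces an arbitrary solution of a strict Hamilton-Jacobi inequality by one that polynomials in these coordinates can approximate globally.

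## 2 Statement of the decentralized control problem

Consider $n$ interconnected descriptors, for $i=1,\dots,n$:

$$\sum_j v_i^jE_i^j\,\dot x_i=\sum_k h_i^k\Big(A_i^kx_i+B_i^ku_i+\sum_{\alpha\ne i}F_{i\alpha}^kx_\alpha\Big)+w_i .\tag{1}$$

The memberships $v_i^j$ and $h_i^k$ are given nonnegative functions of $x_i$, and each family sums to one. The disturbance $w_i$ has the dimension of $x_i$. As in [1], the control laws are of non-PDC (non Parallel Distributed Compensation) type:

$$u_i=\Big(\sum_{j,k}v_i^jh_i^kK_i^{jk}\Big)\Big(\sum_{j,k}v_i^jh_i^kX_i^{jk}\Big)^{-1}x_i,\qquad X_i^{jk}>0.\tag{2}$$

Stacking the states gives the closed loop

$$E(x)\dot x=A(x)x+w,\qquad x\in\mathbb R^m.\tag{3}$$

A single subsystem also has the form (3), with $w$ standing for its interconnection term.

To describe the memberships, put, for nonempty $U\subset\{1,\dots,m\}$,

$$r_U=\sqrt{1+|x_U|^2},\qquad \omega_U=(a_U,b_U)=\frac{(1,x_U)}{r_U},\qquad \theta_k=(\cos x_k,\sin x_k).$$

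For $S\subset\{1,\dots,m\}$, let $\xi_S(x)$ collect $\theta_1,\dots,\theta_m$ and all $\omega_U$ with $U\subset S$. Let $\Xi_S$ be the compact closure of its range. The index is omitted when the set is $\{1,\dots,m\}$, and $r_\emptyset=1$.

A function is *admissible* if it is a uniform limit on $\mathbb R^m$ of polynomials in $\xi(x)$. Equivalently, it is a continuous function on $\Xi$ composed with $\xi$. It is *effectively admissible* if an algorithm returns, for each $j$, such a polynomial with rational coefficients and error at most $1/j$.

Suppose that $f$ is continuous and, for some $R$, is $2\pi$-periodic in each $x_k$ on $x_k\ge R$ and on $x_k\le-R$. Then $f$ is admissible. Indeed, if $\xi(x)$ and $\xi(x')$ are close, then $x_k$ and $x_k'$ are either close, or far out on the same side with close phases. This covers trigonometric, triangular and trapezoidal memberships. Uniform limits add Gaussians, sigmoids and $\sin x_k/x_k$, and sums and products are allowed. The value of the common period is immaterial, since rescaling $x$ and $w$ together changes neither stability nor gain.

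**Assumption 1.** The memberships are admissible and, for each $i$, every convex combination of the $E_i^j$ is invertible.

The entries of $E$, $E^{-1}$ and $A$ are then admissible, hence bounded. Theorem 1 uses nothing else.

**Notations:** $x_U$ is the subvector indexed by $U$, and $(*)$ is a block deduced by symmetry. An SOS matrix is a matrix $L^TL$ with $L$ polynomial. The letters $C$ and $\eta$ denote positive constants that may change from line to line.

## 3 Exact H∞ conditions for decentralized control laws

Following [1], performance is measured by

$$\int_0^{t_f}|x|^2dt\le\rho^2\int_0^{t_f}|w|^2dt.\tag{4}$$

This is required for all $t_f$ and all absolutely continuous $x$ with $x(0)=0$ and $\dot x\in L_2$, where $w$ is given by (3). The infimum of the valid $\rho$ is the gain $\rho^*\in(0,\infty]$.

The candidate storage functions are

$$V(x)=x^TPx,\qquad P=\frac1r\Big(G_0(\xi)+\sum_{k=1}^m x_k\,G_k\big((\omega_U)_{U\ni k}\big)\Big),\tag{5}$$

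where the $G_k$ are symmetric polynomial matrices. The oscillating variables $\theta_k$ enter $P$ only with the weight $1/r$.

Each $r_U\partial_l\omega_U$ is a polynomial in $\omega_U$. Moreover, $1/r_U$ and $x_k/r_U$, for $k\in U$, are entries of $\omega_U$. Hence $P$ and $P_l=r\partial_lP=\partial_l(rP)-b_lP$ are polynomials in $\xi$. With $e=x/|x|$,

$$\nabla V=|x|\,q,\qquad q_l=2(Pe)_l+(e^Tb)\,e^TP_le.\tag{6}$$

Now regard $s=(\xi,e,E,A)$ as a list of indeterminates. For $x\ne0$, its true values satisfy the following constraints.

- **(C1)** $|s|^2\le R^2$ for a suitable $R$. The vectors $e$, $\omega_U$ and $\theta_k$ have norm one, and $a_U\ge0$.
- **(C2)** For $T\subset U$, the vector $(a_U,(b_U)_T)$ is a nonnegative multiple of $\omega_T$. The vector $b$ is a nonnegative multiple of $e$. (For a unit vector $g$, this means $f=(f^Tg)g$ and $f^Tg\ge0$.)
- **(C3)** With $\omega_{\{k\}}=(a',b')$ and $\theta_k$ read as a complex number, Taylor's bound holds for each $j\ge1$:
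$$\Big|a'^j\theta_k-\sum_{l<j}\frac{(\mathrm ib')^la'^{\,j-l}}{l!}\Big|^2\le\frac{b'^{\,2j}}{(j!)^2}.$$
- **(C4)** For each $j\ge1$, each entry of $E$ and $A$ lies within $1/j$ of its $j$-th approximating polynomial in $\xi$.

List them as polynomial inequalities $c_1(s)\ge0,\ c_2(s)\ge0,\dots$, with $c_1=R^2-|s|^2$. The main result is the following.

**Theorem 1.** *Under Assumption 1, for given laws (2) and $\rho>0$, the following statements are equivalent.*

*(i) $\rho^*<\rho$.*

*(ii) For some $N$, there exist $\varepsilon>0$, matrices $G_0,\dots,G_m$ of degree at most $N$, and SOS matrices $W_0,\dots,W_N$ of degree at most $2N$, such that*

$$\begin{bmatrix}\rho^2|Ae|^2-1&(*)&0\\-\rho^2E^TAe-\tfrac12q&\rho^2E^TE&0\\0&0&e^TPe\end{bmatrix}-\varepsilon I=W_0+\sum_{j=1}^Nc_jW_j.\tag{7}$$

*In that case, the origin of (3) with $w=0$ is globally exponentially stable.*

For fixed $N$, (7) is an LMI problem in $\rho^2$, $\varepsilon$, the coefficients of the $G_k$ and the Gram matrices of the $W_j$. Its optimal values therefore decrease to $\rho^*$.

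The proof needs one lemma, for which we introduce three ingredients.

*Gluing.* If $\sum_j\chi_j=1$, then for any function $u$,

$$\nabla\sum_j\chi_ju_j=\sum_j\chi_j\nabla u_j+\sum_j(u_j-u)\nabla\chi_j.\tag{8}$$

Given a compact set $Z$, a neighbourhood of it and $\delta>0$, there is a smooth *slow cutoff* $\zeta$ with values in $[0,1]$. It is supported in the neighbourhood, equals 1 near $Z$, and satisfies $|\nabla\zeta|\operatorname{dist}(\cdot,Z)\le\delta$. To obtain it, smooth a slowly varying function of $\log\operatorname{dist}(\cdot,Z)$. Likewise, there are radial slow cutoffs at infinity, with $|x||\nabla\zeta|\le\delta$.

*The class $\mathcal F_S$.* It consists of the functions

$$\phi=g_0(\xi_S)+\sum_{k\in S}x_k\,g_k\big((\omega_U)_{k\in U\subset S}\big),\qquad g_0,\ g_k\text{ smooth}.$$

It is closed under multiplication by smooth functions of $\omega_S$. It contains $\mathcal F_T$ for $T\subset S$, as well as $r_S=a_S+x_S^Tb_S$. It also contains every smooth function that vanishes for large $|x_S|$ and is $2\pi$-periodic in the variables outside $S$ ("periodic outside $S$"). The computation before (6) shows that $\nabla\phi$ is bounded, and clearly $|\phi|\le Cr_S$.

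*Subsolutions.* Let $d\in\{1,2\}$. Let $H:\Xi_S\times\mathbb R^m\to\mathbb R$ be continuous and convex in its second argument $q$, with $H\to+\infty$ uniformly as $|q|\to\infty$. A locally Lipschitz function $u$, periodic outside $S$, is a *subsolution on $O$* if, for some $\eta>0$,

$$H\big(\xi_S(x),\,r_S^{1-d}\nabla u(x)\big)\le-\eta\quad\text{a.e. on }O.\tag{9}$$

**Lemma 1.**

*(a) Let $S\neq\emptyset$. If some $u:\mathbb R^m\to\mathbb R$ is a subsolution for large $|x_S|$, then so is some element of $r_S^{d-1}\mathcal F_S$.*

*(b) Let $d=1$. If there is a subsolution on $\mathbb R^m$, then there is one in $\mathcal F_S$.*

***Proof:*** We use induction on $|S|$. For $S=\emptyset$, (b) follows by mollification on the torus and Jensen's inequality. Let $S\ne\emptyset$, and assume (b) for its proper subsets and all Hamiltonians. In this proof, $r=r_S$. Coercivity gives $|\nabla u|\le Cr^{d-1}$.

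For $T\subsetneq S$, let $Y_T$ be the set of $y\in\mathbb R^S$ whose zero coordinates are exactly those in $T$. It is open in $\mathbb R^{S\setminus T}$, and these strata partition $\mathbb R^S\setminus\{0\}$. For a set $Z$ of unit vectors, "$x$ is near $Z$" means that $\omega_S(x)$ lies in a neighbourhood of $\{0\}\times Z$.

Given $y\in Y_T$ and $\xi'\in\Xi_T$, let $[\xi',y]$ be obtained by completing $\xi'$ with $\omega_U=(0,y_U/|y_U|)$ for $U\not\subset T$. Since $\omega_U$ is a normalized subvector of $\omega_S$,

$$\big|\xi_S(x)-[\xi_T(x),y]\big|\to0\quad\text{as }\omega_S(x)\to(0,y/|y|).\tag{10}$$

Translation by $2\pi\mathbb Z^{S\setminus T}$ does not change $\xi_T$, so (10) also shows that $[\xi',y]\in\Xi_S$. For $p\in\mathbb R^{S\setminus T}$, define

$$\bar H(y,p)=\inf_c\ \operatorname*{ess\,sup}_x\ H\big([\xi_T(x),y],\,p+\nabla c(x)\big),$$

where $c$ ranges over the Lipschitz functions that are periodic outside $T$. The function $\bar H$ is convex in $p$. For bounded $p$, coercivity allows us to bound the Lipschitz constant of $c$. Hence, for bounded $p$, $\bar H$ is uniformly continuous in $p$ and in the vectors $y_U/|y_U|$.

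Below, $D\psi(y)$ is the gradient of the restriction of $\psi$ to the stratum containing $y$.

*Step 1: passage to infinity.* Let $u$ be periodic outside $S$, with $|\nabla u|\le Cr^{d-1}$. Suppose that $\lambda_j\to\infty$ and that $\lambda_j^{-d}u(\lambda_j\,\cdot)\to\psi$ locally uniformly on $\mathbb R^S$. Let $y\in Y_T$ be such that $D\psi(y)$ exists and (9) holds near $y/|y|$. We claim that

$$\bar H\big(y,|y|^{1-d}D\psi(y)\big)\le-\eta.\tag{11}$$

Let $Q\subset Y_T$ be the cube of centre $y$ and small side $\delta$. Put $\Lambda_j=2\pi\mathbb Z^{S\setminus T}\cap\lambda_jQ$ and

$$u_j(x)=\frac{(\lambda_j|y|)^{1-d}}{|\Lambda_j|}\sum_{\nu\in\Lambda_j}\big(u(x+\nu)-u(\nu)\big).$$

On any bounded set, for large $j$, we have $|\nabla u_j|\le2C$. By (10) and convexity, we also have there

$$H\big([\xi_T(x),y],\nabla u_j(x)\big)\le-\eta+\epsilon(\delta)\quad\text{a.e.},$$

where $\epsilon(\delta)\to0$ as $\delta\to0$ and does not depend on the set. A subsequence converges locally uniformly to a Lipschitz function $u_\infty$. It satisfies the same inequality, because the gradients converge weakly and $H$ is convex.

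For $k\in S\setminus T$, let $\mathbf e_k$ be the $k$-th basis vector. The sum defining $u_j(x+2\pi\mathbf e_k)-u_j(x)$ telescopes. Its limit is $2\pi p_k^\delta$, independently of $x$, where

$$p_k^\delta=\frac{|y|^{1-d}}{\delta}\big(\text{mean of }\psi\text{ on the upper }k\text{-face of }Q-\text{mean on the lower }k\text{-face}\big).$$

Thus $c(x)=u_\infty(x)-x^Tp^\delta$ is periodic outside $T$, and $\bar H(y,p^\delta)\le-\eta+\epsilon(\delta)$. As $\delta\to0$, $p^\delta\to|y|^{1-d}D\psi(y)$, which proves (11).

*Step 2: a homogeneous profile.* A *profile* is a locally Lipschitz function on $\mathbb R^S$, positively homogeneous of degree $d$ and smooth on each stratum. It is *good* on a set of unit vectors if $\sup\bar H(y,D\psi(y))<0$ on that set.

By the Arzelà-Ascoli theorem, the given subsolution has a limit $\psi$ as in Step 1. By Rademacher's theorem, (11) holds almost everywhere on every stratum. The functions with this property, with $\psi(0)=0$ and $|\nabla\psi|\le C|y|^{d-1}$, form a convex set. This set is compact for locally uniform convergence, and invariant under $\psi\mapsto\lambda^{-d}\psi(\lambda\,\cdot)$. Any limit point, as $L\to\infty$, of

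$$\frac1{\log L}\int_1^L\lambda^{-d}\psi(\lambda\,\cdot)\,\frac{d\lambda}{\lambda}$$

is therefore a homogeneous member of the set. We rename it $\psi$.

Next, average $\psi(\Delta y)$ against a smooth probability density on diagonal matrices $\Delta$ close to $I$. These matrices preserve the strata and move each $y_U/|y_U|$ by a uniformly small amount. On each stratum, the average is a convolution in the variables $\log|y_k|$. By convexity and uniform continuity of $\bar H$, we obtain a profile that is good on the whole sphere.

*Step 3: reconstruction.* Every $u=r^{d-1}\phi$ with $\phi\in\mathcal F_S$ has a *trace* $\hat u$. This is the profile such that $u/r^d\to\hat u(y)$ as $\omega_S(x)\to(0,y)$. Indeed, $g_0/r\to0$. The term $(x_k/r)g_k$ tends to zero if $y_k=0$, and otherwise all the arguments of $g_k$ converge. The limit is smooth on each stratum, and the gradient bound makes it locally Lipschitz.

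We treat the strata in order of decreasing $|T|$. Let $Z$ be the set of unit vectors in the strata already treated. It is compact, because the boundary of a stratum lies in strata with larger $T$. We maintain the following property:

> There are $u\in r^{d-1}\mathcal F_S$ and a profile $\psi$, good on the whole sphere, such that $u$ is a subsolution near $Z$ and $\hat u=\psi$ on a neighbourhood of $Z$.

For $Z=\emptyset$, this is Step 2. Let $Y_T$ be the next stratum, and let $Z'$ be $Z$ together with the unit vectors of $Y_T$. For each such vector $y$, we have $\bar H(y,D\psi(y))<0$. Apply the induction hypothesis (b) to the Hamiltonian

$$(\xi',q)\mapsto H\big([\xi',y],D\psi(y)+q\big).$$

It gives a subsolution $c_y\in\mathcal F_T$. Put

$$u_y(x)=\psi(x_{S\setminus T})+r^{d-1}c_y(x),$$

where the coordinates in $T$ are set to zero in the first term. Then

$$r^{1-d}\nabla u_y=D\psi(x_{S\setminus T}/r)+\nabla c_y+O(r_T/r),\qquad r^{-d}u_y=\psi(x_{S\setminus T}/r)+O(r_T/r).$$

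The ratio $r_T/r$ tends to zero at every unit vector of $Y_T$. By (10), $u_y$ is therefore a subsolution near $y$. We take this neighbourhood so small that no coordinate in $S\setminus T$ vanishes on it. In particular, it misses $Z$.

Finitely many of these neighbourhoods, together with that of $Z$, cover $Z'$. Choose subordinate smooth functions $\chi_j(\omega_S)\ge0$ whose sum is one near $Z'$, and set

$$u'=\chi_0u+\sum_{j\ge1}\chi_ju_{y_j}.$$

This belongs to $r^{d-1}\mathcal F_S$, since $\chi_j\psi(x_{S\setminus T})$ is $r^d$ times a smooth function of $\omega_S$. Divided by $r^d$, each of the glued functions tends to $\psi$ at the points of $Z'$ in the support of its cutoff. Also, $|\nabla\chi_j|\le C/r$. The last term of (8) is thus $o(r^{d-1})$ on approaching $Z'$. By convexity, $u'$ is a subsolution near $Z'$, and $\hat u'=\psi$ on $Z'$.

By Step 1, $\hat u'$ is good on a neighbourhood of $Z'$. On the sphere, $|\hat u'-\psi|\le C\operatorname{dist}(\cdot,Z')$. Take a slow cutoff $\zeta$ supported in that neighbourhood, extend it homogeneously of degree zero, and put

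$$\psi'=\zeta\hat u'+(1-\zeta)\psi.$$

The error in (8) is at most $C\delta$. For small $\delta$, $\psi'$ is good on the whole sphere and equals $\hat u'$ on a neighbourhood of $Z'$. The property now holds for $Z'$. After the last stratum, $Z$ is the whole sphere, which proves (a).

*Step 4: proof of (b).* Mollify the given subsolution. The result $u$ is a smooth subsolution on $\mathbb R^m$, because $\xi_S$ is Lipschitz. Let $u'$ be given by (a), so that $|u-u'|\le Cr$. Let $\zeta(|x_S|)$ be a slow cutoff at infinity, supported where $u'$ is a subsolution. Then $\zeta u'+(1-\zeta)u$ lies in $\mathcal F_S$ and, by (8), is a subsolution for small $\delta$. ∎

***Proof of Theorem 1:***

*(ii) implies (i).* Substitute the true values of $s$ in (7), so that its right-hand side is positive semidefinite. The last block gives $V\ge\varepsilon|x|^2$, and $V\le C|x|^2$ because $P$ is bounded. Evaluating the quadratic form at $(|x|,\dot x,0)$ gives

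$$\dot V\le\rho^2|w|^2-(1+\varepsilon)|x|^2.$$

Hence $\rho^*\le\rho/\sqrt{1+\varepsilon}$, and the origin is globally exponentially stable.

*(i) implies (ii).* Define

$$\mathcal H(x,p)=\max_y\big(p^Ty-\rho^2|Ey-Ax|^2\big)+|x|^2=p^TE^{-1}Ax+\frac{|E^{-T}p|^2}{4\rho^2}+|x|^2.$$

We look for a function (5) that satisfies

$$\mathcal H(x,\nabla V)\le-\eta|x|^2.\tag{12}$$

*A Lipschitz solution.* Fix $\rho_0\in(\rho^*,\rho)$. Let $V_{\rm req}(x)$ be the infimum of $\int(\rho_0^2|w|^2-|x|^2)$ over all paths from $0$ to $x$. Then $V_{\rm req}\ge0$ and $V_{\rm req}(0)=0$. Along every path,

$$V_{\rm req}(x(t))-V_{\rm req}(x(0))\le\int_0^t(\rho_0^2|w|^2-|x|^2).\tag{13}$$

In particular, unforced solutions are square integrable. Following the segment between $x$ and $x'$, in either direction, at speed $\max(|x|,|x'|)$ gives

$$|V_{\rm req}(x)-V_{\rm req}(x')|\le C\max(|x|,|x'|)\,|x-x'|.\tag{14}$$

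At a point of differentiability, apply (13) to the paths $x+ty$. This shows that $V_1=(\rho/\rho_0)^2V_{\rm req}$ satisfies (12) almost everywhere.

*Near the origin.* Apply (4) to a path multiplied by a factor tending to zero. It follows that $E(0)\dot x=A(0)x+w$ satisfies (4) with $\rho_0$. By the preceding argument its unforced solutions are square integrable, so it is stable. The strict bounded real lemma gives $V_0=x^TP_0x$ satisfying (12) for this linear system. By continuity, $V_0$ satisfies (12) for (3) near the origin.

*Near infinity.* The Hamiltonian

$$H(\xi,q)=q^TE^{-1}Ab+\frac{|E^{-T}q|^2}{4\rho^2}+|b|^2$$

meets the hypotheses of Lemma 1, and $H(\xi(x),p/r)=\mathcal H(x,p)/r^2$. Part (a), with $d=2$ and $u=V_1$, gives $V_2\in r\mathcal F$ satisfying (12) for large $|x|$.

*Assembly.* The functions $V_0,V_1,V_2$ are $O(|x|^2)$, with gradients $O(|x|)$. Glue them with slow cutoffs at zero and at infinity. By (8) and convexity, this costs at most $C\delta|x|^2$ in (12). Then mollify $V_1$ on the compact annulus where it is used. We obtain $V\in r\mathcal F$, equal to $V_0$ near zero, that satisfies (12) everywhere.

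Write $V=x^TPx$ with

$$P=P_0+\frac{V-V_0}{r^2|b|^2}\,I.$$

Since $V-V_0\in r\mathcal F$ vanishes near $b=0$, the entries of $rP$ belong to $\mathcal F$. Approximate their coefficient functions in $C^1$ by polynomials. Then $P$, the $P_l$, and hence $q$ in (6), are approximated uniformly. So (12) holds for some $V$ of the form (5).

This $V$ is positive. Along an unforced solution, $\dot V\le-|x|^2$, $\liminf|x(t)|=0$ and $|\dot x|\le C|x|$. Therefore

$$V(x(0))\ge\int_0^\infty|x|^2\ge\frac{|x(0)|^2}{2C}.$$

*The certificate.* Let $\Gamma(s)$ be the block matrix in (7). In its upper part, the Schur complement of $\rho^2E^TE$ is $-\mathcal H(x,\nabla V)/|x|^2\ge\eta$. Hence $\Gamma$ is positive definite on the closure $\mathcal X$ of the true values of $s$.

We check that every point satisfying (C1)–(C4) lies in $\mathcal X$. Set $U_1=\{1,\dots,m\}$. As long as $U_i\ne\emptyset$ and $a_{U_i}=0$, let $U_{i+1}$ be the set of zero coordinates of $b_{U_i}$. The process stops at some $U_J$. Define

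$$x_k(\lambda)=\lambda^{J-i}(b_{U_i})_k+O(1)\quad(k\in U_i\setminus U_{i+1},\ i<J),\qquad x_k(\lambda)=\frac{(b_{U_J})_k}{a_{U_J}}\quad(k\in U_J).$$

The bounded terms are chosen to produce the prescribed $\theta_k$. For $k\in U_J$, the phase is correct by (C3). As $\lambda\to\infty$, each $\omega_T(x(\lambda))$ tends to its prescribed value, by (C2) applied to the last $U_i$ containing $T$. The same holds for $e$ if $b\ne0$. If $b=0$, use $x=e/\lambda$ instead. Finally, (C4) determines $E$ and $A$.

The compact sets $\{c_1,\dots,c_N\ge0\}$ thus decrease to $\mathcal X$, and $\Gamma$ is positive definite on one of them. We now use the matrix version of Putinar's theorem [20]: if $c_1=R^2-|s|^2$ and a symmetric polynomial matrix is positive definite on $\{c_1,\dots,c_N\ge0\}$, then it equals $\varepsilon I+W_0+\sum_jc_jW_j$ for some $\varepsilon>0$ and SOS matrices $W_j$. Increasing $N$ to accommodate the degrees gives (7). ∎

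*Remark:* Theorem 1 can be applied to the network or to each subsystem. In the second case, it gives the exact levels $\rho_i$ against arbitrary interconnection signals $\varphi_i$. If, in addition, $\sum_i\rho_i^2|\varphi_i|^2\le|x|^2$ for the certified levels, then the sum of the local storage functions proves global exponential stability of the network.

Condition (7) is not convex in the controller gains. The design problem can nevertheless be solved to any accuracy.

**Corollary 1.** *Under Assumption 1, let the matrices in (1) be rational and the memberships effectively admissible. For rational laws (2), an algorithm computes $1/\rho^*$ to any prescribed accuracy, with $1/\infty=0$. Given rationals $\kappa>1$ and $\delta>0$, an algorithm also finds laws (2) that maximize $1/\rho^*$ within $\delta$ among those with $\|K_i^{jk}\|\le\kappa$ and $\kappa^{-1}I\le X_i^{jk}\le\kappa I$.*

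***Proof:*** By (4), $1/\rho^*=\inf\|w\|_{L_2}/\|x\|_{L_2}$ over nonzero paths from the origin. Rational polygonal paths are dense in the Sobolev norm, so they give upper bounds converging to $1/\rho^*$. Feasibility of (7) at rational $\rho$ is decidable by Tarski's theorem. Together with the trivial bound $0$, Theorem 1 therefore gives lower bounds converging to $1/\rho^*$. We stop when the two bounds are close enough.

A uniform change of size $\delta$ in $A$ changes every ratio, hence $1/\rho^*$, by at most $\delta$. On the stated set of gains, $A$ is Lipschitz in the gains, with a computable constant. It suffices to evaluate $1/\rho^*$ on a fine finite grid. ∎

With periodic memberships, as in the example of [1], the usual fuzzy functions cannot replace (5).

**Proposition 1.** *Let Assumption 1 hold.*

*(a) If $x^TP(x)x$ satisfies (13) along every path, with $P$ symmetric and $2\pi$-periodic in every variable, then $P$ is constant.*

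*(b) Let the memberships of subsystem $i$ and a symmetric matrix $P_i$ be $C^1$, $2\pi$-periodic functions of one component $z_i$ of $x_i$. Suppose that, for $w=0$, the origin is globally attractive and $V=\sum_ix_i^TP_i(z_i)x_i$ is nonincreasing along all solutions. Then every $P_i$ is constant.*

***Proof:*** (a) Inequality (13) implies (14). Apply (14) to $x+2\pi j\nu$ and $x'+2\pi j\nu$, with $\nu\in\mathbb Z^m$. Dividing by $j^2$ and letting $j\to\infty$ gives $\nu^T(P(x)-P(x'))\nu=0$ for all $\nu$.

(b) In closed loop, $\dot z_i=\ell_i(z_i)x$ for a periodic row vector $\ell_i$. This vector never vanishes, since otherwise a hyperplane $z_i=\text{const}\ne0$ would be invariant. Evaluate $\dot V\le0$ at $x+2\pi j\nu$, divide by $j^3$ and let $j\to\infty$:

$$\sum_i\big(\ell_i(z_i)\nu\big)\,\nu_i^TP_i'(z_i)\nu_i\le0.$$

The left side is odd in $\nu$, so it vanishes. Fix $i$ and $\nu$, and choose each $z_\alpha$, $\alpha\ne i$, to maximize $\nu_\alpha^TP_\alpha(z_\alpha)\nu_\alpha$. Only the $i$-th term remains. It is thus the zero polynomial in $\nu$, and $P_i'=0$. ∎

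The $H_\infty$ criterion is also essential. The next result belongs to the line of undecidability results represented by [21].

**Theorem 2.** *Consider systems $\dot x=A(x)x$ with $A$ locally Lipschitz and effectively admissible. No algorithm halts exactly on those that are globally exponentially stable. In particular, no computable sequence of sufficient LMI conditions is exact for this property.*

Such systems are T-S models with admissible memberships, by the sector decomposition of each entry of $A$.

***Proof:*** Halting from a given configuration $c_0$ is undecidable for deterministic reversible counter machines [22]. Hence no algorithm halts exactly on the non-halting instances. From such a machine, we build a system that is globally exponentially stable if and only if the machine never halts.

*The discrete dynamics.* As in [23], we run the machine forward and then backward. For configurations $c$ and $k\in\mathbb N$, define a partial map $\Psi$ as follows:

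- $(c,k,+)\mapsto(\operatorname{next}c,k+1,+)$ if $c$ has a successor, and $(c,k,+)\mapsto(c,k,-)$ otherwise;
- $(c,k,-)\mapsto(\operatorname{prev}c,k-1,-)$ if $k\ge1$ and $c$ has a predecessor;
- $(c_0,0,-)\mapsto(c_0,0,+)$.

This map is injective. If the machine halts, $\Psi$ has a cycle with equally many plus and minus triples. Otherwise, every forward orbit contains at most one block of minus triples. From $(c,k,-)$, that block lasts at most $k+1$ steps.

*The vector field.* Encode triples as integer vectors $\nu$, with one coordinate for each counter, for the control state, for $k$ and for the sign. The increment $\Psi\nu-\nu$ takes finitely many values, which we number by $\iota(\nu)\in\{1,2,\dots\}$. For $\tau\in[0,1]$, let $\gamma_\nu(\tau)$ follow the segments

$$(\nu,0)\to(\nu,\iota(\nu))\to(\Psi\nu,\iota(\nu))\to(\Psi\nu,0).$$

Each segment takes a third of the time and is traversed according to $3t^2-2t^3$. At equal $\tau$, distinct curves are at distance at least one. This is clear on the first segment and follows from injectivity on the last. On the middle one, either the labels differ or the curves are parallel.

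In the space of $z=(\tau,z')$, form the tubes $|z'-\gamma_\nu(\{\tau\})|<1/4$, where $\{\tau\}$ is the fractional part. Let $\mu(z)$ be the minimum of 1 and $C$ times the distance to the complement of their union. Take $C$ so large that $\mu=1$ on the centre line of every tube that continues at both ends. Put

$$g=\mu\,(1,\gamma_\nu'(\{\tau\}))\ \text{ in the tube of }\nu,\qquad \beta=72\mu\,\{\tau\}(1-\{\tau\})\ \text{ in the minus tubes},$$

and let both vanish elsewhere. These functions are bounded and Lipschitz. They are 1-periodic in each variable beyond a fixed bound, because a step inspects only bounded counter values.

Add a scalar state $y$, and set

$$\sigma=\frac{y}{\sqrt{1+|z|^2}},\qquad \chi_1=\operatorname{sat}(\sigma-1),\qquad\chi_0=\operatorname{sat}(2-2\sigma),$$

where $\operatorname{sat}$ is the projection onto $[0,1]$. The system is

$$\dot z=\chi_1\,y\,g(z)-\chi_0z,\qquad\dot y=\big(-2+\chi_1\beta(z)\big)y.$$

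After rescaling the state by $2\pi$, its coefficients are explicit functions with computable moduli of continuity in $\xi$. They are therefore effectively admissible.

*The halting case.* Start on the centre line of the cycle, with $\tau=0$ and $y$ large. While $\sigma\ge2$, we have $dy/d\tau=-2+\beta$, whose mean over the cycle is $4$. Thus $y\ge y(0)+4\tau-C$, while $|z|\le\tau+C$. So $\sigma\ge2$ persists, and the solution is unbounded.

*The non-halting case.* In the region $\sigma\le1$, $\dot y=-2y$, and a positive $\sigma$ decays at rate at least one. The region is invariant, and $\chi_0=1$ after time $\log2$. Decay there is uniformly exponential.

While $\sigma>1$, the norm of the state is at most $\sqrt2\,y$, and $z$ either rests or follows the tubes of one orbit. This period splits into at most three intervals. On the first and the last, $\dot y=-2y$. On the middle one, $z$ is in the minus block. Let $R$ be the clock time $\tau$ remaining in that block. Then $R\le k+1\le Cy$ and $\chi_1\beta y\le18\dot\tau$, so

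$$\frac{d}{dt}(y+18R)\le-2y\le-\eta\,(y+18R).$$

Every solution thus consists of at most four pieces, each with uniform exponential decay and bounded overshoot. The origin is globally exponentially stable. ∎

## 4 Numerical example

The following example can be checked by hand. Take two subsystems with $E_i^j=I$ and

$$A_i^1=A_i^2=\begin{bmatrix}0&1\\-1&1\end{bmatrix},\quad B_i^1=\begin{bmatrix}0\\1\end{bmatrix},\quad B_i^2=0,\quad F_{i\alpha}^k=\begin{bmatrix}0&0\\0.1&0\end{bmatrix},$$

where $h_i^1=\cos^2(x_{i1}/2)$ and $h_i^2=1-h_i^1$.

The model frozen at $h_1^1=h_2^1=0$ has no control and has trace $2$. Hence no condition valid for all membership signals within rate bounds can hold, whatever the bounds and the gains. This frozen model is active whenever $x_{11},x_{21}\in\pi+2\pi\mathbb Z$, and such states have dense directions. So there is no global quadratic Lyapunov function. By Proposition 1(b), there is no global Lyapunov function of the form used in [1] either.

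Now apply $u_i=-4x_{i2}$, and put

$$y_i=x_{i1}+x_{i2}+2\sin x_{i1},\qquad p_i=(x_{i1},y_i),\qquad V=\sum_{i=1}^2\Big(x_{i1}^2+y_i^2-\tfrac12x_{i1}y_i\Big).$$

With $f_i=1+2\sin x_{i1}/x_{i1}\in[\tfrac12,3]$, the closed loop reads

$$\dot x_{i1}=y_i-f_ix_{i1}+w_{i1},\qquad\dot y_i=-x_{i1}+0.1\,x_{\alpha1}+w_{i2}+(1+2\cos x_{i1})w_{i1}.$$

Without coupling and disturbance, subsystem $i$ contributes to $\dot V$ the term

$$-p_i^T\begin{bmatrix}2f_i-\frac12&-\frac14f_i\\(*)&\frac12\end{bmatrix}p_i\le-\tfrac13|p_i|^2,$$

as one checks at $f_i=\frac12$ and $f_i=3$. The coupling adds at most $0.207|p|^2$, and the disturbance at most $10|p||w|$. Since $|x|\le4|p|$,

$$\dot V\le-\tfrac18|p|^2+10|p||w|\le-\tfrac1{256}|x|^2+400|w|^2.$$

Thus $\rho^*\le320$. The bound is crude, but by Theorem 1 it shows that (7) is feasible at a finite order for every $\rho>320$. The term $4x_{i2}\sin x_{i1}$ in $V$ illustrates the structure (5): the oscillating part of the storage function has degree one, instead of two.

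## 5 Conclusion

Under Assumption 1, and with a disturbance on every state equation, the global $H_\infty$ level of a nonlinear network of T-S descriptors is characterized exactly by a sequence of LMIs. Bounds on membership derivatives are not needed. For computable data, nearly optimal bounded non-PDC gains can be found in finite time, although global exponential stability alone is undecidable in this class.

The results concern exactness, and give no efficiency guarantee. The number of indeterminates grows exponentially with $m$, no bound on the order $N$ is given, and the hierarchy has not been tested numerically here. Singular descriptors and a convex synthesis of the gains remain open.

## References

[1] D. Jabri, K. Guelton, N. Manamanni, M.N. Abdelkrim. Synthèse non quadratique H∞ de contrôleurs décentralisés pour un ensemble de descripteurs flous T-S interconnectés. arXiv, September 2019.

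[2] T. Takagi, M. Sugeno. Fuzzy identification of systems and its applications to modeling and control. *IEEE Trans. Syst. Man Cybern.* 15, 1985.

[3] K. Tanaka, T. Hori, H.O. Wang. A multiple Lyapunov function approach to stabilization of fuzzy control systems. *IEEE Trans. Fuzzy Syst.* 11, 2003.

[4] M. Bernal, T.M. Guerra. Generalized nonquadratic stability of continuous-time Takagi-Sugeno models. *IEEE Trans. Fuzzy Syst.* 18, 2010.

[5] B.J. Rhee, S. Won. A new fuzzy Lyapunov function approach for a Takagi-Sugeno fuzzy control system design. *Fuzzy Sets Syst.* 157, 2006.

[6] M. Johansson, A. Rantzer, K.E. Årzén. Piecewise quadratic stability of fuzzy systems. *IEEE Trans. Fuzzy Syst.* 7, 1999.

[7] D. Lee, D.W. Kim. Harnessing membership function dynamics for stability analysis of T-S fuzzy systems. arXiv:2401.02216.

[8] A. Sala, C. Ariño. Polynomial fuzzy models for nonlinear control: a Taylor series approach. *IEEE Trans. Fuzzy Syst.* 17, 2009.

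[9] M.M. Peet. Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions. *IEEE Trans. Autom. Control* 54, 2009.

[10] A.A. Ahmadi, B. El Khadir. On algebraic proofs of stability for homogeneous vector fields. *IEEE Trans. Autom. Control* 65, 2020.

[11] A.A. Ahmadi, M. Krstic, P.A. Parrilo. A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. *Proc. IEEE CDC*, 2011.

[12] J. Liu, M. Fitzsimmons. A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function. arXiv:2607.16171.

[13] L. Rosier, E.D. Sontag. Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in H∞ control. *Syst. Control Lett.* 41, 2000.

[14] J.C. Willems. Dissipative dynamical systems, Part I. *Arch. Ration. Mech. Anal.* 45, 1972.

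[15] P.L. Lions, G. Papanicolaou, S.R.S. Varadhan. Homogenization of Hamilton-Jacobi equations. Preprint, 1987.

[16] L.C. Evans. Periodic homogenisation of certain fully nonlinear partial differential equations. *Proc. Roy. Soc. Edinburgh A* 120, 1992.

[17] A. Bressan, Y. Hong. Optimal control problems on stratified domains. *Netw. Heterog. Media* 2, 2007.

[18] Y. Achdou, C. Le Bris. Homogenization of some periodic Hamilton-Jacobi equations with defects. *Comm. Partial Differential Equations* 48, 2023.

[19] B. Ammann, J. Mougel, V. Nistor. A comparison of the Georgescu and Vasy spaces associated to the N-body problems and applications. *Ann. Henri Poincaré* 23, 2022.

[20] C.W. Scherer, C.W.J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.* 107, 2006.

[21] V.D. Blondel, O. Bournez, P. Koiran, J.N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. Syst. Sci.* 62, 2001.

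[22] K. Morita. Universality of a reversible two-counter machine. *Theoret. Comput. Sci.* 168, 1996.

[23] C.H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
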